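\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\setlist[enumerate,1]{label={\upshape(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\hi}{\overline x}
\newcommand{\lo}{\underline x}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A Square-Root Law for Cascades]{A Square-Root Law for Cascades in Non-Expansive Networks with Independent Shocks}
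\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the network model $x=f(xW+\e)$ with increasing, bounded, non-expansive interaction functions, a column substochastic sensitivity matrix, and independent shocks of arbitrary distribution. Redraw the shock of a randomly chosen agent, and sort the absolute changes in the greatest equilibrium from largest to smallest. We prove that the expectation of the sorted vector has Euclidean norm at most $4\sqrt2$ times the average standard deviation of the states. For states in a fixed interval, the probability that $s$ agents move by a given amount is therefore $O(s^{-1/2})$, uniformly over networks of all sizes, including those with spectral radius one. The inequality is optimal up to a constant, and it fails if column sums may exceed one by any fixed margin. We deduce that large strongly connected networks have a unique equilibrium with high probability even under discrete shocks. This requires uniformly non-degenerate shocks and uniformly bounded interaction functions whose intervals of unit slope are uniformly separated.

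\medskip\noindent
\textit{Keywords:} Network, Contagion, Uniqueness, Discrete Shocks, Key Player
\end{abstract}

\maketitle

\section{Introduction}

Network models are used to judge how far a local disturbance can spread. In many of them, each agent's state is a nonlinear function of her own shock and of a weighted sum of other agents' states. \citet{aot2016} proposed this form as a common framework, and \citet{yeh2022} extended it to heterogeneous interaction functions and more general weights.

The delicate case is the one in which nothing damps a disturbance. In interbank clearing, a defaulting bank passes on every further dollar that it loses, and the sensitivity matrix can have spectral radius one. At some realizations of the shocks there is then a continuum of equilibria, and a small change in one shock moves the whole economy. \citet{yeh2022} shows that absolutely continuous shocks avoid these realizations almost surely. The same paper points out that two-valued shocks, as used by \citet{aot2015}, need not avoid them.

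Almost sure uniqueness does not tell us whether the predictions of the model are robust. A large network might always contain some part that is close to indeterminacy, so that a typical local shock sets off a large cascade. This paper asks how likely a large cascade can be in the worst network, and how much of the uniqueness theorem survives without absolute continuity.

Our main result answers the first question up to a universal constant. Suppose that the interaction functions are increasing, bounded and non-expansive, that the weights each agent puts on others are non-negative with sum at most one, and that the shocks are independent. Choose one of the $n$ agents at random and redraw her shock. Let $\Delta_{(1)}\ge\dots\ge\Delta_{(n)}$ be the absolute changes in the greatest equilibrium, and let $\bar\sigma$ be the average standard deviation of the states. Theorem~\ref{thm:main} gives
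\begin{equation}\label{eq:intro}
 \sum_{s=1}^n\big(\E\,\Delta_{(s)}\big)^2\le 32\,\bar\sigma^2 .
\end{equation}
The network, its size, the interaction functions and the shock distributions enter only through $\bar\sigma$. In particular,
\[
 \PP(\text{at least $s$ agents move by at least $\theta$})\le \frac{4\sqrt2\,\bar\sigma}{\theta\sqrt s}.
\]
The theorem also allows agents of different sizes and other disturbances, such as an adverse shift or an outright failure.

The content of \eqref{eq:intro} is that the agents are sorted \emph{before} the expectation is taken. In a nonlinear network, the victims of a shock depend on who is already in distress. The inequality shows that choosing the victims with hindsight costs only a constant factor. It also cannot be improved beyond a constant factor for any shape of the sorted profile (Proposition~\ref{prop:tight}). If the weights may sum to $1+\delta$, for any $\delta>0$, cascades of order $\sqrt n$ can occur with probability bounded away from zero.

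Our second result concerns uniqueness. Fix a non-degenerate shock distribution, possibly discrete, and an interaction function as above with finitely many intervals of unit slope. Theorem~\ref{thm:unique} implies that the probability of multiple equilibria is $O(n^{-1/3})$, uniformly over strongly connected networks with such weights. With one interval of unit slope, the rate is $n^{-1/2}$, which is optimal. With several intervals the proof rests on the cascade bound, and we do not know whether $n^{-1/3}$ can be improved to $n^{-1/2}$.

\subsubsection*{Related Literature}

The uniqueness results closest to ours are those of \citet{aot2015,aot2016}, \citet{yeh2022} and \citet{mcf2022}. The last paper describes the equilibria of non-expansive saturated networks and the shocks at which they jump. These results concern exceptional sets of Lebesgue measure zero, whereas we bound the probability of multiplicity for shocks with atoms.

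On propagation, \citet{aot2016} expand the equilibrium for small shocks. \citet{gy2015} bound contagion in the model of \citet{en2001} without knowing the network. They treat the default of a prescribed set of banks, and the amplification of total losses by a factor that diverges as the interbank share of liabilities approaches one. \citet{aw2026} study local limits of equilibria, with geometric error bounds under contraction. To our knowledge, no earlier bound on the sorted response is both independent of $n$ and finite at spectral radius one. Power-law cascades arise in threshold models such as \citet{nirei2006}, whose responses are discontinuous. A graph-independent bound with exponent $1/2$, for a different quantity, is known in percolation \citep{hutchcroft2020}.

The proof of the main theorem combines two known ideas. The first is that the expected effects of independent inputs on a monotone function are controlled by its variance \citep{odonnell2014}. On its own, this gives a cascade probability of order $\sqrt n/s$, which is uninformative for $s<\sqrt n$. The second is that an obstacle problem produces sets with a mean value property \citep{caffarelli1998,bh2015}. Its discrete form is the divisible sandpile of \citet{lp2009}. Our new step is to use these sets to dominate every selection made with hindsight by one fixed system of weights. For the elementary parts of Theorem~\ref{thm:unique} we use the antichain argument of \citet{erdos1945} and the chain counting of \citet{lubell1966}. The reduction to two-valued shocks is in the tradition of \citet{rogozin1961}.

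\subsubsection*{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:cascade} bounds the size of cascades, and Section~\ref{sec:unique} treats uniqueness under discrete shocks. Section~\ref{sec:tight} examines tightness, Section~\ref{sec:key} counts key players, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{General Model}\label{sec:model}

\subsection*{Notation and Preliminary}
The set of agents is $N=\{1,\dots,n\}$. Vectors are rows, and $|x|$, $x^+$ and $f(x)$ are taken coordinatewise. We write $x<y$ if $x\le y$ and $x\ne y$, and $x\gg0$ if every coordinate is positive. The vector of ones is $\one$, and the $k$th unit vector is $e_k$. ``Increasing'' and ``decreasing'' are meant weakly, and $\sd$ denotes standard deviation.

Each agent has a \emph{size} $m_i\in[0,1]$. Put $m(S)=\sum_{i\in S}m_i$ and assume $m(N)>0$. Sizes do not affect the equilibrium and can be chosen freely. For $u\in\R^n_+$, define the decreasing rearrangement
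\[
 u^*(t)=\inf\big\{\lambda\ge0: m(\{i:u_i>\lambda\})\le t\big\},\qquad t\ge0 .
\]
It is right-continuous and vanishes for $t\ge m(N)$. With unit sizes, its value on $[s-1,s)$ is the $s$th largest coordinate of $u$. Since $\int_0^\infty(u^*-\lambda)^+dt=\sum_im_i(u_i-\lambda)^+$, for every $s>0$ we have
\begin{equation}\label{eq:top}
 \int_0^su^*(t)\,dt=\min_{\lambda\ge0}\Big\{s\lambda+\sum_im_i(u_i-\lambda)^+\Big\}\ \ge\ \max_{m(S)\le s}\ \sum_{i\in S}m_iu_i .
\end{equation}
The minimum is attained at $\lambda=u^*(s)$.

\subsection{Model}
Given shocks $\e\in\R^n$, an \emph{equilibrium} is a solution of
\begin{equation}\label{eq:model}
 x_j=f_j\Big(\sum_ix_iw_{ij}+\e_j\Big)\quad(j\in N),\qquad\text{that is,}\qquad x=f(xW+\e).
\end{equation}
Following \citet{yeh2022}, we call $f_j$ the interaction functions and $W=(w_{ij})$ the sensitivity matrix.

\begin{assumption}[Non-expansive network]\label{as:net}\leavevmode
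\begin{enumerate}
\item Each $f_i$ is increasing and bounded, and $|f_i(t)-f_i(t')|\le|t-t'|$ for all $t,t'$.
\item $W\ge0$ and $\sum_iw_{ij}\le1$ for every $j$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:units}
Suppose that $W\ge0$ and $vW\le v$ for some $v\gg0$. The states $x_j/v_j$ solve a system with weights $v_iw_{ij}/v_j$, interaction functions $f_j(v_jt)/v_j$ and shocks $\e_j/v_j$. This change of units preserves (i) and yields (ii). If the spectral radius satisfies $r(W)<1$, one can take $v=\one(I-W)^{-1}$. If $W$ is irreducible with $r(W)=1$, one can take the left Perron vector. A reducible matrix with $r(W)=1$ need not admit such a $v$, and our bound can then fail (Example~\ref{ex:fail}).
\end{remark}

\subsection{Network Examples}\label{sec:examples}

\subsubsection{The unified model}
The bounded non-expansive case of \citet{aot2016} has identical interaction functions and a column stochastic matrix. It satisfies Assumption~\ref{as:net} directly.

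\subsubsection{Network games}
Suppose that actions lie in compact intervals and that each best reply is the truncation of a weighted average of other actions plus a private characteristic. Then Assumption~\ref{as:net} holds, and \eqref{eq:model} describes the Nash equilibria.

\subsubsection{Financial networks}
Bank $i$ owes $L_{ij}\ge0$ to bank $j$. Its total liabilities of the same priority, inside and outside the network, are $\bar p_i>0$. Clearing payments in the generalized Eisenberg--Noe model solve
\begin{equation}\label{eq:EN}
 x_j=\min\Big\{\Big(\sum_ix_iL_{ij}/\bar p_i+\e_j\Big)^+,\ \bar p_j\Big\}.
\end{equation}
If $\sum_iL_{ij}\le\bar p_j$ for all $j$, then Remark~\ref{rem:units} applies with $v=\bar p$, and the rescaled states are recovery rates in $[0,1]$. This includes the regular networks of \citet{aot2015}.

\subsection{Equilibrium and Stress}
Let $b_i=\sup f_i$. Under Assumption~\ref{as:net}, the iterates of $x\mapsto f(xW+\e)$ starting from $b$ decrease to the greatest equilibrium $\hi(\e)$. Hence $\hi$ is a bounded, increasing Borel function of $\e$. The same holds for the least equilibrium $\lo(\e)$. We state the cascade bounds for $\hi$. Changing signs gives them for $\lo$.

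A \emph{stress} at agent $j$ replaces $\e_j$ by another random variable $\e_j'$.

\begin{assumption}[Independent shocks, stress of intensity $\kappa$]\label{as:shock}
The pairs $(\e_j,\e_j')$, $j\in N$, are independent. For every $j$ and every bounded increasing $h\colon\R\to\R$,
\[
 \E\,|h(\e_j')-h(\e_j)|\le\kappa\,\sd\big(h(\e_j)\big).
\]
\end{assumption}

\begin{example}\label{ex:stress}
The following stresses satisfy this inequality.
\begin{enumerate}
\item \emph{Redraw.} If $\e_j'$ is an independent copy of $\e_j$, the Cauchy--Schwarz inequality gives $\kappa=\sqrt2$, whatever the distribution.
\item \emph{Switch.} If $\e_j$ takes two equally likely values and $\e_j'$ is the other value, then $\kappa=2$.
\item \emph{Adverse stress.} Suppose that $\e_j'\le\e_j$ and that the law of $\e_j'$ has density $q$ with respect to that of $\e_j$. The left side is then minus the covariance of $h(\e_j)$ and $q(\e_j)$, so $\kappa^2=\Var q(\e_j)$ suffices. Lowering a normal shock by $\delta$ standard deviations gives $\kappa^2=e^{\delta^2}-1$. \qed
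\end{enumerate}
\end{example}

Let $\e^j$ be $\e$ with its $j$th coordinate replaced by $\e_j'$. Draw an agent $J$, independently of all shocks, with $\PP(J=j)=m_j/m(N)$. Define the response and the average volatility by
\[
 \Delta^j=|\hi(\e^j)-\hi(\e)|,\qquad \Delta=\Delta^J,\qquad \sigma_k=\sd\big(\hi_k(\e)\big),\qquad \bar\sigma=\frac{\sum_km_k\sigma_k}{m(N)} .
\]

\section{The Size of Cascades}\label{sec:cascade}

We state the main theorem and its consequences, and then the two lemmas behind it.

\begin{theorem}\label{thm:main}
If Assumptions~\ref{as:net} and \ref{as:shock} hold, then
\[
 \Big(\int_0^\infty\big(\E\,\Delta^*(t)\big)^2\,dt\Big)^{1/2}\le4\kappa\bar\sigma .
\]
\end{theorem}

Unit sizes and a redraw give \eqref{eq:intro}. If the range of every $f_i$ has length at most $M$, then $\bar\sigma\le M/2$, and the bound needs no further information about the economy.

For $\theta>0$, define the \emph{cascade size} $C_\theta=m(\{k:\Delta_k\ge\theta\})$.

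\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:net} and \ref{as:shock}, the following hold for all $s,\theta>0$.
\begin{enumerate}
\item $\displaystyle \E\max_{m(S)\le s}\sum_{k\in S}m_k\Delta_k\le\E\int_0^s\Delta^*(t)\,dt\le4\kappa\bar\sigma\sqrt s$.
\item $\displaystyle \PP(C_\theta\ge s)\le\frac{4\kappa\bar\sigma}{\theta\sqrt s}$.
\item If $\widetilde C_\theta$ is an independent copy of $C_\theta$, then
\[
 \E\min\{C_\theta,\widetilde C_\theta\}=\int_0^\infty\PP(C_\theta>t)^2\,dt\le\Big(\frac{4\kappa\bar\sigma}{\theta}\Big)^2 .
\]
\end{enumerate}
\end{corollary}

By (i), the expected total impact on the worst-hit group grows at most like the square root of the group's size. By (iii), the smaller of two independent cascades has bounded mean, although a single cascade need not. Thus the rate in (ii), which is attainable at any one scale, cannot be attained at all scales at once. With $\kappa\bar\sigma/\theta$ bounded, no sequence of these networks has a limiting cascade distribution with tail of exact order $s^{-1/2}$.

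The next corollary states (i) in the original units of Remark~\ref{rem:units}.

\begin{corollary}\label{cor:units}
Let Assumptions~\ref{as:net}(i) and \ref{as:shock} hold. Let $W\ge0$ and $vW\le v$ with $v\gg0$, and draw $J$ with probability proportional to $v_J$. Then, for every $V>0$,
\[
 \E\max_{S:\,\sum_{k\in S}v_k\le V}\ \sum_{k\in S}\Delta_k\ \le\ 4\kappa\,\frac{\sum_k\sigma_k}{\sum_kv_k}\,\sqrt{V\max_kv_k}.
\]
\end{corollary}

In the financial network \eqref{eq:EN} with $v=\bar p$, the left side is the expected change in the payments of the worst-hit banks with total liabilities at most $V$. The right side uses only the volatility of payments and the sizes of the banks. It remains finite when all liabilities are owed inside the network.

The proof of Theorem~\ref{thm:main} starts from a mean value inequality.

\begin{lemma}\label{lem:mean}
Let Assumption~\ref{as:net} hold. Let $t>0$, and let $\nu\in\R^n_+$ satisfy $\sum_i\nu_i\le1$. There is a set $B(\nu,t)\subset N$, depending only on $W,m,\nu,t$, such that $m(B(\nu,t))\le t$ and the following holds. If two shock vectors $\e,\hat\e$ agree on $B(\nu,t)$ and $u=|\hi(\hat\e)-\hi(\e)|$, then
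\begin{equation}\label{eq:mean}
 t\Big(\sum_i\nu_iu_i-\lambda\Big)^+\le\sum_im_i(u_i-\lambda)^+\qquad\text{for all }\lambda\ge0 .
\end{equation}
\end{lemma}

For $\nu=e_k$, the set comes from an auxiliary clearing problem. Give agent $k$ a loss $t$ and each agent $i$ a buffer $m_i$. Let agents pass their unabsorbed losses to those on whom they depend. Then $B(e_k,t)$ is the set of agents who pass on a loss. By \eqref{eq:top} and \eqref{eq:mean}, a disturbance from outside this set moves $k$ by no more than the average response of the worst-hit mass $t$ of agents.

Define the distance of $j$ from $k$ by
\[
 d_k(j)=\sup\{t>0: j\notin B(e_k,t)\}\in[0,\infty],\qquad\sup\emptyset=0 .
\]
If $d_k(j)<t$, then $j\in B(e_k,t)$. Therefore
\begin{equation}\label{eq:ball}
 m(\{j:d_k(j)<t\})\le t\qquad\text{for all }t>0 .
\end{equation}
These distances do not depend on the shocks, yet they control the worst-hit group at every realization.

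\begin{lemma}\label{lem:hind}
Let Assumption~\ref{as:net} hold. If $\e$ and $\hat\e$ differ only in coordinate $j$ and $u=|\hi(\hat\e)-\hi(\e)|$, then, with $s/0=\infty$,
\[
 \int_0^su^*(t)\,dt\le2\sum_km_ku_k\min\Big\{1,\frac{s}{d_k(j)}\Big\}\qquad\text{for all }s>0 .
\]
\end{lemma}

The right side is linear in $u$ with fixed coefficients. Its expectation therefore involves only expected responses, which monotonicity allows us to bound by volatilities.

\begin{remark}
Shocks may share a common factor. If Assumption~\ref{as:shock} holds conditionally on the factor, apply Theorem~\ref{thm:main} conditionally and use Minkowski's inequality. Since the expected conditional standard deviation of $\hi_k$ is at most $\sigma_k$, the same bound results.
\end{remark}

\section{Uniqueness under Discrete Shocks}\label{sec:unique}

\citet{yeh2022} exhibits two agents with two-valued shocks and multiple equilibria with probability $1/2$. We now show that the number of shocked agents can take the place of absolute continuity.

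Let $\tilde\e$ be an independent copy of $\e$, and define the \emph{effective number of shocks}
\[
 n_e=\sum_j\PP(\e_j\ne\tilde\e_j).
\]
If no shock has an atom of mass greater than $1-p$, then $n_e\ge pn$. A \emph{unit-slope interval} of $f_i$ is a maximal interval of positive length on which $f_i(t)-t$ is constant. Under Assumption~\ref{as:net}, these intervals are compact and disjoint.

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{as:net} hold with $W$ irreducible, and let $\sup f_i-\inf f_i\le M$ for all $i$. Let the shocks be independent with $n_e>0$.
\begin{enumerate}
\item $\E\,\|\hi(\e)-\lo(\e)\|_\infty\le M/\sqrt{n_e}$.
\item If each $f_i$ has at most one unit-slope interval, then
\[
 \PP(\text{multiple equilibria})\le1/\sqrt{n_e}.
\]
\item If $0<\gamma\le M$ and distinct unit-slope intervals of each $f_i$ are at least $\gamma$ apart, then
\[
 \PP(\text{multiple equilibria})\le12\Big(\frac{M}{\gamma\sqrt{n_e}}\Big)^{2/3}.
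\]
\end{enumerate}
\end{theorem}

Part (ii) does not depend on units. By Remark~\ref{rem:units}, it holds for every irreducible $W\ge0$ with $r(W)=1$, and so for every strongly connected network of the form \eqref{eq:EN}.

Parts (i) and (ii) are counting arguments. With one unit-slope interval, no two shock vectors that admit multiplicity are comparable, and there can be few such vectors. With several intervals this is false, because an increase in shocks can carry an agent from one interval to the next. Since any of the $n$ agents may be the one who crosses, counting crossings agent by agent gives no useful bound. For part (iii), we observe that the agent who must cross can be moved only by a few nearby shocks or by a large cascade. Theorem~\ref{thm:main} makes the latter rare.

\begin{remark}
If $W$ is reducible and $\hi\ne\lo$, the agents at which $\hi-\lo$ is largest depend only on each other (see the proof of Lemma~\ref{lem:order}). Multiplicity therefore occurs within some strongly connected group that depends on no outside agent. Theorem~\ref{thm:unique} applies to each such group separately.
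\end{remark}

\section{Tightness}\label{sec:tight}

All sizes equal one in this section.

\subsection{Tightness of the Cascade Bound}
Up to a universal constant, Theorem~\ref{thm:main} is the only upper restriction on the expected sorted response in terms of $\kappa\bar\sigma$.

\begin{proposition}\label{prop:tight}
Let $n\ge2$ be a power of two, and let $a_1\ge\dots\ge a_n\ge0$ with $a_1>0$. There are a network and a stress satisfying Assumptions~\ref{as:net} and \ref{as:shock} such that $\Delta_{(s)}\ge a_s$ for all $s$ at every realization, and
\[
 \kappa\bar\sigma\le\sqrt5\,\Big(\sum_sa_s^2\Big)^{1/2}.
\]
\end{proposition}

The networks in this proposition are linear over the relevant range. Thus, for given $\kappa\bar\sigma$, a nonlinear network can exceed the expected sorted response of linear ones only by a constant factor. Nonlinearity can, however, concentrate the response in rare large events.

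\begin{example}\label{ex:clique}
Divide the agents into groups of odd size $s$. Let $w_{ij}=1/s$ within groups and $w_{ij}=0$ across them. Let $f_i(t)=\min\{t^+,1\}$, and let the shocks be $\pm1/8$ with equal probabilities.

Suppose that the shocks of a group have positive sum, and let $y$ be its mean state. If $y\le7/8$, then $x_i\ge y+\e_i$ throughout the group, and averaging gives a contradiction. Hence $y>7/8$, and all states in the group are at least $3/4$. Symmetrically, a negative sum makes them at most $1/4$. A switch therefore moves the whole group by at least $1/2$ whenever the other $s-1$ shocks cancel, so
\[
 \PP(C_{1/2}\ge s)\ge\binom{s-1}{(s-1)/2}2^{1-s}\ge\frac1{\sqrt{2s}} .
\]
Corollary~\ref{cor:main} gives the upper bound $8/\sqrt s$. \qed
\end{example}

\subsection{Tightness of the Conditions}

\begin{example}\label{ex:fail}
Fix $\delta\in(0,1]$, let $q=r^2$ for an integer $r$, and let $f_i(t)=\min\{t^+,1\}$. There are $q$ source agents. They depend on nobody, and their shocks are $0$ or $1$ with equal probabilities. Let $S$ be the sum of their states.

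There are $q$ further agents, in groups $l=0,\dots,r-1$ of size $r$. Each puts weight $1$ on herself and $\delta/q$ on every source. In group $l$, the shock is the constant $-\delta c_l/q$, where $c_l=\lfloor q/2\rfloor+l+1/2$. In the unique equilibrium, the states of group $l$ are $1$ if $S>c_l$ and $0$ otherwise.

Let the stress switch the shock of a source and leave constant shocks unchanged. It moves a whole group whenever the other sources sum to one of $\lfloor q/2\rfloor,\dots,\lfloor q/2\rfloor+r-1$. By the central limit theorem,
\[
 \PP\big(C_1\ge\sqrt{n/2}\big)\ge1/5\qquad\text{for large }n=2r^2,
\]
although $\kappa\bar\sigma\le1$. Here $r(W)=1$, the row sums are at most one, and the column sums are at most $1+\delta$. So these three properties together cannot replace Assumption~\ref{as:net}(ii). \qed
\end{example}

Monotonicity is needed as well. Take a directed path with unit weights, let $f_i(t)$ be the distance from $t$ to the nearest even integer, and let the shocks be $0$ or $1$ with equal probabilities. The states are the parities of the partial sums. A switch then moves every later agent by one.

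\subsection{Tightness of the Uniqueness Bounds}
Let $w_{ij}=1/n$ for all $i,j$. Let $\xi_i=\pm1$ be independent fair signs, and put $S=\sum_i\xi_i$.

First let $n$ be even, let $\e=\xi$, and let $f_i$ be the identity truncated to $[-2,2]$. If $S=0$, then $y\one+\e$ is an equilibrium for every $|y|\le1$. Hence parts (i) and (ii) of Theorem~\ref{thm:unique} have the correct order.

\begin{example}\label{ex:stairs}
Let $c=2\gamma/(n+1)$. Let $g$ equal $lc$ on $[2l\gamma,(2l+1)\gamma]$ for each integer $l$, and interpolate linearly. For an integer $L\ge1$, put $f_i(t)=t-g(t)$ on $[-(2L+2)\gamma,(2L+3)\gamma]$, and extend $f_i$ continuously by constants. The unit-slope intervals are $\gamma$ apart, and we may take $M=(4L+5)\gamma$. Let $\e_i=2\gamma\xi_i$.

If $|S|\le L$ and $y\in[2S\gamma,(2S+1)\gamma]$, the states
\[
 x_i=f_i(y+\e_i)=y+2\gamma\xi_i-(S+\xi_i)c
\]
have mean $y$, because $2\gamma-c=nc$. They therefore form an equilibrium. The probability of multiplicity is at least $\PP(|S|\le L)$, which has order $\min\{1,M/(\gamma\sqrt n)\}$. For $L=n$ it equals one. \qed
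\end{example}

Thus part (iii) identifies the correct critical spacing $\gamma\asymp M/\sqrt n$. The best exponent in that part lies between $2/3$ and $1$, and we have not determined it.

\section{Key Player}\label{sec:key}

\citet{bcz2006} define the key player by the effect of her removal, and \citet{yeh2022} measures this effect in the present model by linearization. Theorem~\ref{thm:main} limits how many agents can have a large effect, with no linearization.

Let all sizes be one. Suppose that each shock has a least value, and say that an agent \emph{fails} when her shock takes it. In \eqref{eq:EN}, a sufficiently low value means that the bank pays nothing. Given $\e$, call $j$ an \emph{$(s,\theta)$-key player} if making her fail lowers at least $s$ coordinates of $\hi$ by at least $\theta$.

\begin{corollary}\label{cor:key}
Let Assumption~\ref{as:net} hold, let the shocks be independent, and let each agent fail with probability at least $p>0$. Then the expected fraction of $(s,\theta)$-key players is at most
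\[
 \frac{4\bar\sigma}{\theta\sqrt{ps}} .
\]
\end{corollary}

Some background risk is necessary. In a ring of banks with equal debts and zero shocks, the greatest equilibrium has full payment, and any failure stops all payments. Every bank is then a key player. It is also necessary to average over agents, since a single hub can move everyone else.

\section{Conclusion}\label{sec:conclusion}

In monotone non-expansive networks with independent shocks, the volatility of the individual states limits contagion from a typical agent. The expected sorted response is square-summable with a universal constant, and this restriction is exact up to that constant. It yields a square-root law for cascade sizes and a bound on the number of key players. In large strongly connected networks with separated unit-slope intervals, it also restores uniqueness with high probability under discrete shocks. The optimal rate in the last result remains open when there are several such intervals.

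\appendix

\section{Proofs in Sections \ref{sec:cascade} and \ref{sec:key}}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Fix $\beta\in(0,1)$. We prove the claim for a damped network and then let $\beta\uparrow1$.

\emph{The damped equilibrium.} The map
\[
 T_\beta x=f\big((\beta x+(1-\beta)b)W+\e\big)
\]
is increasing and is a contraction in the maximum norm. Let $x^\beta(\e)$ be its fixed point. Since $b\ge\hi(\e)$, we have $T_\beta\hi(\e)\ge\hi(\e)$, and iteration gives $x^\beta(\e)\ge\hi(\e)$. The vectors $x^\beta(\e)$ are bounded, and each limit point as $\beta\uparrow1$ is an equilibrium that is at least $\hi(\e)$. Hence $x^\beta(\e)\to\hi(\e)$.

\emph{The auxiliary problem.} Consider
\[
 g_i=\Big(t\nu_i+\beta\sum_jw_{ij}g_j-m_i\Big)^+,\qquad i\in N .
\]
The column sums of $W$ are at most one, so the right side is a contraction in the $\ell_1$ norm. Let $g\ge0$ be the solution, and put
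\[
 B_\beta=\{i:g_i>0\},\qquad \mu_i=t\nu_i+\beta\sum_jw_{ij}g_j-g_i .
\]
Then $0\le\mu_i\le m_i$, with $\mu_i=m_i$ on $B_\beta$. Summing the definition of $\mu_i$ gives $\sum_i\mu_i\le t$. Thus $m(B_\beta)\le t$.

\emph{The inequality.} Let $\e$ and $\hat\e$ agree on $B_\beta$. Put $u=|x^\beta(\hat\e)-x^\beta(\e)|$ and $h_i=(u_i-\lambda)^+$. For $j\in B_\beta$, non-expansiveness gives $u_j\le\beta\sum_iu_iw_{ij}$. Since $\lambda\ge0$ and $\beta\sum_iw_{ij}\le1$, it follows that $h_j\le\beta\sum_ih_iw_{ij}$. As $g$ vanishes outside $B_\beta$,
\begin{align*}
 \sum_im_ih_i\ge\sum_i\mu_ih_i
 &=t\sum_i\nu_ih_i+\sum_jg_j\Big(\beta\sum_ih_iw_{ij}-h_j\Big)\\
 &\ge t\sum_i\nu_ih_i\ge t\Big(\sum_i\nu_iu_i-\lambda\Big)^+ .
\end{align*}

There are finitely many subsets of $N$, so $B_\beta$ is constant along some sequence $\beta\uparrow1$. Call this set $B(\nu,t)$. Passing to the limit along the sequence gives \eqref{eq:mean}.
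\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hind}]
We may assume $\sum_km_ku_k>0$. By continuity there is $\lambda>0$ such that
\[
 \sum_km_k(u_k-\lambda)^+=s\lambda .
\]
By \eqref{eq:top},
\begin{equation}\label{eq:half}
 \int_0^su^*(t)\,dt\le2\sum_km_k(u_k-\lambda)^+ .
\end{equation}
Let $u_k>\lambda$. Whenever $j\notin B(e_k,t)$, Lemma~\ref{lem:mean} gives $t(u_k-\lambda)\le s\lambda$. Taking the supremum over such $t$ yields $d_k(j)(u_k-\lambda)\le s\lambda\le su_k$. Therefore
\[
 u_k-\lambda\le u_k\min\{1,s/d_k(j)\}.
\]
Substituting this in \eqref{eq:half} proves the lemma.
\end{proof}

The next lemma is the standard bound on the influences of a monotone function.

\begin{lemma}\label{lem:bessel}
Under Assumptions~\ref{as:net} and \ref{as:shock}, $\sum_j(\E\,\Delta^j_k)^2\le\kappa^2\sigma_k^2$ for every $k$.
\end{lemma}

\begin{proof}
Let $h_j(t)=\E\,\hi_k(\e_1,\dots,\e_{j-1},t,\e_{j+1},\dots,\e_n)$. This function is bounded and increasing. Given $(\e_j,\e_j')$, the difference $\hi_k(\e^j)-\hi_k(\e)$ has the same weak sign for all values of the other shocks. By independence,
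\[
 \E\,\Delta_k^j=\E\,|h_j(\e_j')-h_j(\e_j)|\le\kappa\,\sd\big(h_j(\e_j)\big).
\]
The variable $h_j(\e_j)-\E\,\hi_k$ is the orthogonal projection of $\hi_k-\E\,\hi_k$ onto the square-integrable functions of $\e_j$ with mean zero. These subspaces are mutually orthogonal. Bessel's inequality gives $\sum_j\Var h_j(\e_j)\le\sigma_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a(t)=\E\,\Delta^*(t)$, and let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. The function $a$ is bounded, decreasing and right-continuous, and it vanishes for $t\ge m(N)$. Hence $\|a\|<\infty$, and $a(t)=\alpha((t,\infty))$ for a finite measure $\alpha$ on $(0,m(N)]$. Define the decreasing function
\[
 A(d)=\int\min\{1,s/d\}\,\alpha(ds),\qquad d\in[0,\infty].
\]
For $0<d<\infty$, Fubini's theorem gives $A(d)=d^{-1}\int_0^da(t)\,dt$. Hardy's inequality \citep[Theorem 327]{hlp1952} states that this running average satisfies $\|A\|\le2\|a\|$.

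We first show that, for every $k$,
\begin{equation}\label{eq:hardy}
 \sum_jm_j^2A(d_k(j))^2\le4\|a\|^2 .
\end{equation}
List the agents as $j_1,\dots,j_n$ in increasing order of $d_k$. Put $c_0=0$ and $c_r=m_{j_1}+\dots+m_{j_r}$. By \eqref{eq:ball}, $c_r\le t$ for every $t>d_k(j_r)$, so $c_r\le d_k(j_r)$. Since $A$ is decreasing and $m_{j_r}\le1$,
\[
 m_{j_r}^2A(d_k(j_r))^2\le\int_{c_{r-1}}^{c_r}A(t)^2\,dt .
\]
Summing over $r$ and using Hardy's inequality proves \eqref{eq:hardy}.

Next, integrate Lemma~\ref{lem:hind} with respect to $\alpha(ds)$. For every $j$ and every realization,
\[
 \int_0^\infty a(t)(\Delta^j)^*(t)\,dt\le2\sum_km_k\Delta^j_k\,A(d_k(j)).
\]
Take expectations and average over $j$ with weights $m_j/m(N)$. The left side becomes $\|a\|^2$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:bessel} and \eqref{eq:hardy},
\begin{align*}
 \|a\|^2&\le\frac2{m(N)}\sum_km_k\sum_j\big(\E\,\Delta_k^j\big)\,m_jA(d_k(j))\\
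 &\le\frac2{m(N)}\sum_km_k\cdot\kappa\sigma_k\cdot2\|a\|=4\kappa\bar\sigma\,\|a\| . \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) follows from \eqref{eq:top} and $\int_0^sa(t)\,dt\le\sqrt s\,\|a\|$. If $t<C_\theta$, then $\Delta^*(t)\ge\theta$. Hence $\theta\,\PP(C_\theta>t)\le a(t)$, which gives (iii). Part (ii) follows from $s\,\PP(C_\theta\ge s)^2\le\int_0^s\PP(C_\theta>t)^2\,dt$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:units}]
Let $\bar v=\max_kv_k$. Apply Corollary~\ref{cor:main}(i) to the states $x_k/v_k$, with $m_k=v_k/\bar v$ and $s=V/\bar v$. Their average volatility is $\sum_k\sigma_k/\sum_kv_k$. Multiply the resulting inequality by $\bar v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:key}]
Let $\e_j'$ be the least value of $\e_j$, and let $p_j\ge p$ be its probability. The density in Example~\ref{ex:stress}(iii) has variance $(1-p_j)/p_j\le1/p$. The expected fraction of $(s,\theta)$-key players is $\PP(C_\theta\ge s)$, so Corollary~\ref{cor:main}(ii) applies with $\kappa=p^{-1/2}$.
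\end{proof}

\section{Proofs in Section \ref{sec:unique}}

The hypotheses of Theorem~\ref{thm:unique} hold throughout this appendix. Let $E$ be the set of shock vectors with multiple equilibria. Put $z(\e)=\hi(\e)W+\e$, which is increasing in $\e$. The description of multiplicity in the next lemma is essentially that of \citet{aot2016} and \citet{yeh2022}.

\begin{lemma}\label{lem:order}
If $W$ is not column stochastic, then $E$ is empty. If it is column stochastic, the following hold.
\begin{enumerate}
\item If $\e<\hat\e$, then $\hi(\e)\le\lo(\hat\e)$.
\item $\hi(\e)-\lo(\e)=\omega(\e)\one$ for a scalar $\omega(\e)\ge0$.
\item If $\e\in E$, then each $f_i$ has unit slope on $[z_i(\e)-\omega(\e),z_i(\e)]$. For some $i$, the point $z_i(\e)$ is the right endpoint of a unit-slope interval of $f_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\e\le\hat\e$ and $v=(\hi(\e)-\lo(\hat\e))^+$. Since $f_j$ is increasing and non-expansive,
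\begin{equation}\label{eq:max}
 v_j\le\big((vW)_j-(\hat\e_j-\e_j)\big)^+\le(vW)_j .
\end{equation}
Suppose that $v\ne0$. If $j$ maximizes $v_j$, then column $j$ sums to one, and every $i$ with $w_{ij}>0$ is also a maximizer. By irreducibility, $v$ is a positive constant and $W$ is column stochastic. The first inequality in \eqref{eq:max} then forces $\hat\e=\e$. This proves the first assertion, (i) and (ii).

Let $\e\in E$, so that $\omega(\e)>0$. By (ii), $f_i(z_i)-f_i(z_i-\omega)=\omega$. As $t-f_i(t)$ is increasing, it is constant on $[z_i-\omega,z_i]$. If no $z_i$ were a right endpoint, then $\hi(\e)+\delta\one$ would be an equilibrium for small $\delta>0$. This contradicts the maximality of $\hi(\e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Lemma~\ref{lem:order}, we may assume that $W$ is column stochastic.

\emph{Reduction to two-valued shocks.} Condition on the unordered pairs $\{\e_j,\tilde\e_j\}$. Let $F=\{j:\e_j\ne\tilde\e_j\}$ and $K=|F|$. Conditionally, $\e$ is uniform on a set $Q$ of $2^K$ points: each coordinate in $F$ is either low or high, and the other coordinates are fixed. Write $\E_Q$ and $\PP_Q$ for the conditional law.

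With $p_j=\PP(\e_j\ne\tilde\e_j)$,
\[
 \E\frac1{K+1}=\int_0^1\prod_j(1-p_jt)\,dt\le\int_0^1e^{-n_et}\,dt\le\frac1{n_e}.
\]
By Jensen's inequality, $\E(K+1)^{-\rho}\le n_e^{-\rho}$ for $0<\rho\le1$. It therefore suffices to prove the three bounds conditionally, with $K+1$ in place of $n_e$. They are trivial for $K=0$, so let $K\ge1$.

\emph{Parts (i) and (ii).} Start from the all-low point and raise the coordinates of $F$ in uniformly random order. This chain visits a given point with $l$ high coordinates with probability $1/\binom Kl$. Hence, if a non-negative function on $Q$ has sum at most $c$ along every chain, its mean is at most
\[
 c\binom K{\lfloor K/2\rfloor}2^{-K}\le\frac c{\sqrt{K+1}} .
\]
By Lemma~\ref{lem:order}(i), the intervals $[\lo_1(\e),\hi_1(\e)]$ along a chain have disjoint interiors. Their lengths $\omega(\e)$ thus sum to at most $M$, which proves (i).

For (ii), suppose that $\e<\hat\e$ both lie in $E$. Choose $i$ such that $z_i(\e)$ is a right endpoint. By Lemma~\ref{lem:order},
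\begin{equation}\label{eq:next}
 z_i(\hat\e)-\omega(\hat\e)=(\lo(\hat\e)W+\hat\e)_i\ge z_i(\e).
\end{equation}
So $f_i$ has a second unit-slope interval, contrary to the hypothesis. Each chain therefore meets $E$ at most once, which proves (ii).

\emph{Part (iii).} For each right endpoint $r$ of a unit-slope interval of $f_i$, put
\[
 \varphi_i(t)=1-\frac{t-r}{\gamma}\qquad\text{for }t\in[r,r+\gamma),
\]
and put $\varphi_i=0$ elsewhere. The intervals $[r,r+\gamma)$ are disjoint, and $f_i$ has unit slope on no subinterval of positive length of any of them. Define
\[
 \Psi(\e)=\max_i\varphi_i(z_i(\e)),
\]
and let $i(\e)$ be a maximizer. By Lemma~\ref{lem:order}(iii), $\Psi=1$ on $E$. Let $\Phi$ equal $0$ on $E$ and $\Psi$ off $E$. Both functions take values in $[0,1]$, and $\Psi-\Phi$ is the indicator of $E$.

We claim that, for $\e<\hat\e$ and $i=i(\e)$,
\begin{equation}\label{eq:drop}
 \Psi(\e)-\Phi(\hat\e)\le\frac{z_i(\hat\e)-z_i(\e)}{\gamma}.
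\end{equation}
This is clear if $\Psi(\e)=0$. Otherwise $z_i(\e)\in[r,r+\gamma)$ for a right endpoint $r$, and \eqref{eq:drop} is equivalent to
\[
 \Phi(\hat\e)\ge1-\frac{z_i(\hat\e)-r}{\gamma}.
\]
If $z_i(\hat\e)\ge r+\gamma$, the right side is not positive. Suppose that $z_i(\hat\e)<r+\gamma$. The relation \eqref{eq:next} holds for every $i$ and all $\e<\hat\e$, so
\[
 [z_i(\hat\e)-\omega(\hat\e),z_i(\hat\e)]\subset[r,r+\gamma).
\]
Lemma~\ref{lem:order}(iii) then shows that $\hat\e\notin E$. Thus $\Phi(\hat\e)=\Psi(\hat\e)\ge\varphi_i(z_i(\hat\e))$, and the claim follows.

For $j\in F$, let $\e^j$ be $\e$ with coordinate $j$ switched. We estimate
\[
 D=\E_Q\sum_{j\in F:\ \e_j\text{ low}}\big(\Psi(\e)-\Phi(\e^j)\big)
\]
from both sides.

For the lower bound, let $Z$ be the number of low coordinates. Counting each pair $(\e,\e^j)$ from its upper point gives $D=\E_Q[Z\Psi-(K-Z)\Phi]$. Since $Z$ has mean $K/2$ and standard deviation $\sqrt K/2$,
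\begin{equation}\label{eq:lower}
 D=\frac K2\PP_Q(E)+\E_Q\Big[\Big(Z-\frac K2\Big)(\Psi+\Phi-1)\Big]\ge\frac K2\PP_Q(E)-\frac{\sqrt K}2 .
\end{equation}

For the upper bound, give size one to the agents in $F$ and size zero to the others. Fix $t>0$. Given $\e$, let $i=i(\e)$ and $\nu=(w_{1i},\dots,w_{ni})$. At most $t+1$ elements of $F$ lie in $B(\nu,t)\cup\{i\}$, and each contributes at most one to the sum defining $D$. For every other low coordinate $j$, Lemma~\ref{lem:mean} and \eqref{eq:top} give
\[
 z_i(\e^j)-z_i(\e)=\sum_k\nu_k\Delta^j_k\le\frac1t\int_0^t(\Delta^j)^*(\tau)\,d\tau .
\]
Apply Corollary~\ref{cor:main}(i) under $\PP_Q$ to the switch, with $\kappa=2$ and $\bar\sigma\le M/2$. It yields
\[
 \sum_{j\in F}\E_Q\int_0^t(\Delta^j)^*(\tau)\,d\tau\le4KM\sqrt t .
\]
The vector $\Delta^j$ does not depend on $\e_j$, so requiring $\e_j$ to be low halves each expectation. By \eqref{eq:drop},
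\begin{equation}\label{eq:upper}
 D\le t+1+\frac{2KM}{\gamma\sqrt t}.
\end{equation}

Choose $t=(KM/\gamma)^{2/3}$. The right side of \eqref{eq:upper} is then $3t+1$, and $t\ge\sqrt K\ge1$ because $\gamma\le M$. Together with \eqref{eq:lower}, this gives
\[
 \PP_Q(E)\le\frac{9t}K=9\Big(\frac M\gamma\Big)^{2/3}K^{-1/3}\le12\Big(\frac M\gamma\Big)^{2/3}(K+1)^{-1/3}. \qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:tight}}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Write $n=2^L$. For $0\le l\le L$, let $\Pi_l$ be the symmetric matrix that averages over consecutive blocks of $2^l$ agents, and put $\Pi_{L+1}=0$. The matrices $\Pi_l-\Pi_{l+1}$ are mutually orthogonal projections with sum $I$.

Set $q_0=2a_1$, $q_l=a_{2^{l-1}}$ for $1\le l\le L$, and $q_{L+1}=0$. For $0\le l\le L$, define
\[
 \tau_l=2^l(q_l-q_{l+1})\ge0,\qquad c_l=\frac{\tau_0}{\tau_0+\dots+\tau_l},
\]
noting that $\tau_0=a_1>0$. Let
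\[
 W=\sum_{l=1}^L(c_{l-1}-c_l)\Pi_l,\qquad G=\sum_{l=0}^L\tau_l\Pi_l .
\]
The matrix $W$ is non-negative, with column sums $1-c_L<1$. On the range of $\Pi_l-\Pi_{l+1}$, the matrix $I-W$ acts as $c_l$ and $G$ acts as $\tau_0/c_l$. Hence $G=\tau_0(I-W)^{-1}$.

If the smallest block containing $j$ and $k$ has $2^l$ agents, then $G_{jk}=q_l$. Each row of $G$ therefore contains $q_0$ once and, for $l\ge1$, contains $q_l$ in $2^{l-1}$ positions. Its $s$th largest entry is at least $a_s$. Its squared Euclidean norm is
\[
 5a_1^2+\sum_{l=2}^L2^{l-1}a_{2^{l-1}}^2\le5a_1^2+2\sum_{s\ge2}a_s^2\le5\sum_sa_s^2 .
\]

Let $\e=\tau_0\xi/2$ with independent fair signs $\xi_i$, and let the stress be the switch, so that $\kappa=2$. Let each $f_i$ be the identity truncated to an interval containing all coordinates of the finitely many vectors $\xi G/2$. Since the column sums of $W$ are less than one, the equilibrium is unique, and it equals $\xi G/2$. Then $\Delta^j$ is row $j$ of $G$. By the symmetry of $G$, $\kappa\sigma_k$ is the Euclidean norm of row $k$. Both assertions follow.
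\end{proof}

\end{document}
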